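\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\ru}{\mathbf{u}}

\begin{document}
\title{A short proof of mixed stability for deflation\\ in the quartic eigenvalue problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The algorithm \texttt{kvarteig} of Drma\v{c} and \v{S}ain Glibi\'{c} deflates zero eigenvalues of a quartic matrix polynomial before the QZ iterations. Its authors showed that the first two reduction steps are mixed stable, with backward errors bounded column by column in terms of the original coefficients. We give a short proof of this theorem. Once the two unitary factors are fixed, the two steps act on the two lowest coefficients as a single unitary matrix, so the perturbed polynomial can be read off from the computed output. The bounds then follow from the standard QR analysis and one estimate for matrix products. The setting is the original one: the factorizations use Householder reflectors, the roundoff is small for the given dimension, and the second rank decision discards only entries that are negligible in their own columns. If the last condition fails, the discarded part appears as an explicit term, and an example shows that it cannot be left out.
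\end{abstract}

\section{Introduction and preliminaries}

We give a short error analysis of the first two deflation steps that the algorithm \texttt{kvarteig} \cite{DS-quartic} applies to the quartic eigenvalue problem
\begin{equation}\label{eq:P}
P(\lambda)x\equiv(\lambda^4A+\lambda^3B+\lambda^2C+\lambda D+E)x=0,
\qquad A,B,C,D,E\in\mathbb{C}^{n\times n},
\end{equation}
when $E$ is numerically singular. (A singular $A$ is handled by reversing $P$.) These steps decide how many eigenvalues are declared zero, and it matters whether the decisions are right for a polynomial close to $P$.

The answer is \cite[Theorem 1]{DS-quartic}. After a small change in four of its blocks, the computed pencil is the exact reduction of a quartic polynomial in which only $C$, $D$ and $E$ have been perturbed. We prove this statement with the same transformations, the same perturbations and bounds of the same form. Like the original, it assumes that the roundoff is small for the given $n$, it counts truncation errors as backward errors, and it does not cover the later stages of the algorithm. The condition it needs on the second truncation is (\ref{eq:H}) below.

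\subsection{Column-wise errors}

If the columns of a coefficient differ widely in size, each error should be compared with the column it belongs to. For matrices with equally many columns we write
\[
G\preceq\alpha H\quad\text{if}\quad \|G(:,i)\|_2\le\alpha\|H(:,i)\|_2\ \text{ for every } i .
\]
Such inequalities can be chained. They are unaffected when $G$ or $H$ is premultiplied by a matrix with orthonormal columns.

\subsection{The QR factorization in finite precision}\label{SS:QR}

We work in the standard model of floating point arithmetic, with unit roundoff $\ru$ and without underflow or overflow. Two textbook facts will be used. First, the Householder QR factorization of $M\in\mathbb{C}^{n\times n}$ with column pivoting returns a permutation $\Pi$, an upper triangular $R$ and a matrix $\wt Q$, for which there is a unitary $Q$ with
\begin{equation}\label{eq:QR}
QR\,\Pi^T=M+\delta M,\qquad \delta M\preceq\epsilon M,\qquad \|\wt Q-Q\|_F\le\epsilon .
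\end{equation}
Second, a computed matrix product satisfies, entry by entry,
\begin{equation}\label{eq:mult}
|\fl(\wt Q^*Z)-\wt Q^*Z|\le\gamma\,|\wt Q^*|\,|Z| .
\end{equation}
One can take $\epsilon=O(n^{5/2})\ru$ and $\gamma=O(n)\ru$; see \cite[Theorem 19.4 and the discussion after it]{Higham} and \cite[\S\S 3.5--3.6]{Higham}.

Assigning the numerical rank $k$ to $M$ replaces $R$ by the matrix $R_k$ in which the rows $k+1,\dots,n$ are set to zero. With the truncation error $\Delta M=Q(R_k-R)\Pi^T$ we have
\begin{equation}\label{eq:trunc}
QR_k\Pi^T=M+\delta M+\Delta M .
\end{equation}
The drop-off rule with threshold $\tau$ ensures that each column of $R-R_k$ has norm at most $\tau\min_{i\le k}|R_{ii}|$.\footnote{With exact pivoting, this is the test $|R_{k+1,k+1}|\le\tau|R_{kk}|$. Rounding in the choice of pivots changes $\tau$ by a factor close to one \cite[\S 2.3.1]{DS-quadratic}, which we absorb in $\tau$, as is done in \cite{DS-quartic}.}
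Since $R$ is triangular and $|R_{ii}|\le\|R(:,i)\|_2=\|(M+\delta M)\Pi(:,i)\|_2$, this rule gives
\begin{equation}\label{eq:drop}
\Delta M\,\Pi(:,1\!:\!k)=0,\qquad
\max_{j>k}\|\Delta M\,\Pi(:,j)\|_2\le\tau\min_{i\le k}\|(M+\delta M)\Pi(:,i)\|_2 .
\end{equation}

\section{A direct approach to the error analysis}

\subsection{Earlier work}

The deflation descends from Van Dooren's staircase reduction \cite{VD}. Hammarling, Munro and Tisseur \cite{HMT} used one such step in their quadratic eigensolver. Drma\v{c} and \v{S}ain Glibi\'{c} added further steps and analyzed the first two, for quadratic problems in \cite[\S 5.3]{DS-quadratic} and for quartic problems in \cite[\S 5]{DS-quartic}. Other results that carry errors from a linearization back to the polynomial are norm-wise, and concern either the whole array of coefficients \cite{DLPV} or one eigenpair at a time \cite{Perez}. They do not give the column-wise statement, and we know of no proof of it other than the original.

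That proof follows the order of the computation. It begins with a proposition on the first step, for which two error models are developed. It then revises the perturbations of $D$ and $E$ to account for the second factorization, and checks that the revision leaves the earlier blocks intact. Finally, it tracks the two matrices of the pencil through the row permutation and expands the errors of the new blocks one by one.

\subsection{Starting from the output}

We fix both unitary factors at the outset. The exact reduction is then a linear map, and its action on the columns of $\binom{D}{E}$ is a $2n\times2n$ unitary matrix $W$. Every output therefore has a preimage, which is found by applying $W^*$. This settles both steps at once, with no intermediate perturbed problem and no compatibility check. All computed products are covered by a single inequality.

The mixed formulation and the perturbations that come out are those of \cite{DS-quartic}, as is the device of bounding a forward error by the computed block. Carrying errors backward through an exactly unitary matrix is a classical technique of Wilkinson \cite{Wilkinson}. Our contribution is the shorter derivation.

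\subsubsection{Outline of the paper}

In \S\ref{S:alg} we describe what is computed. The theorem and its proof are in \S\ref{S:err}, followed by an example on the role of truncation.

\section{The first two steps of \texttt{kvarteig}}\label{S:alg}

The algorithm works on the following linearization of (\ref{eq:P}):
\begin{equation}\label{eq:L}
L(\lambda)=\begin{pmatrix}
B+\lambda A&0&-I_n&0\\
D+\lambda C&\lambda I_n&0&-I_n\\
0&-I_n&\lambda I_n&0\\
E&0&0&\lambda I_n
\end{pmatrix}.
\end{equation}

\subsection{The computed pencil}

\paragraph{Step 1.}
Factor $E$ as in \S\ref{SS:QR}, with numerical rank $r<n$. Call the computed factor $\wt U=(\wt U_1\ \ \wt U_2)$, where $\wt U_1$ has $r$ columns, and let $S$ consist of the first $r$ rows of $R\,\Pi^T$. Compute
\[
X=\begin{pmatrix}X_1\\X_2\end{pmatrix}=\fl(\wt U^*D),\qquad
Y=\begin{pmatrix}Y_1\\Y_2\end{pmatrix}=\fl(\wt U^*C),
\]
where $X_1$ and $Y_1$ have $r$ rows.

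\paragraph{Step 2.}
Factor the $n\times n$ matrix $\Psi=\binom{X_2}{S}$, with numerical rank $r_2$. Call the computed factor $\wt V$, and write $\wt V^*=(\wt\Omega_1\ \ \wt\Omega_2)$, where $\wt\Omega_2$ has $r$ columns. Let $T$ be the $n\times n$ matrix $R_{r_2}\Pi^T$ of this factorization. Compute
\[
N_1=\fl\left(\wt V^*\begin{pmatrix}Y_2\\0\end{pmatrix}\right),\qquad
N_2=\fl\left(\wt V^*\begin{pmatrix}\wt U_2^*\\0\end{pmatrix}\right).
\]
The output is the following pencil of order $3n+r$:
\begin{equation}\label{eq:R}
\wt{\mathcal R}(\lambda)=\begin{pmatrix}
B+\lambda A&0&-I_n&0\\
X_1+\lambda Y_1&\lambda\wt U_1^*&0&-I_r\\
0&-I_n&\lambda I_n&0\\
T+\lambda N_1&\lambda N_2&0&\lambda\wt\Omega_2
\end{pmatrix}.
\end{equation}

\subsection{The exact transformation}

Let $U=(U_1\ \ U_2)$ and $V$, with $V^*=(\Omega_1\ \ \Omega_2)$, be the unitary matrices that (\ref{eq:QR}) assigns to $E$ and $\Psi$, partitioned like their computed counterparts. Put
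\begin{equation}\label{eq:PQ}
\mathcal P=\begin{pmatrix}
I_n&0&0&0\\
0&U_1^*&0&0\\
0&0&I_n&0\\
0&\Omega_1U_2^*&0&\Omega_2U_1^*\\
0&0&0&U_2^*
\end{pmatrix},\qquad
\mathcal Q=I_{3n}\oplus U .
\end{equation}
Premultiplication by $\mathcal P$ applies $I_n\oplus U^*\oplus I_n\oplus U^*$, moves the rows $n+r+1,\dots,2n$ behind the third block row, and then applies $I_{2n+r}\oplus V^*\oplus I_{n-r}$. Thus (\ref{eq:PQ}) is the unitary equivalence specified in \cite[Theorem 1]{DS-quartic}.\footnote{In the notation used there, $U=\wh Q_E$, $V=\wh Q_{A_{22}}$, $\epsilon=\epsilon_{qr}$, and $\wt{\mathcal R}=\wt{\wh P_2\mathbb A_{22}}-\lambda\wt{\wh P_2\mathbb B_{22}}$. The blocks $\wt N_{[1]},\dots,\wt N_{[4]}$ are $N_1$, $N_2$, $0$, $-\wt\Omega_2$.}

\section{Backward error analysis}\label{S:err}

One estimate serves for all four products $X$, $Y$, $N_1$, $N_2$.

\begin{proposition}\label{PROP}
Let $\wt Q$ and $Q$ be as in (\ref{eq:QR}), and set $\eta=\epsilon+\gamma\sqrt n\,(\sqrt n+\epsilon)$. For every $Z$ with $n$ rows, the error $G=\fl(\wt Q^*Z)-Q^*Z$ satisfies $\|G\|_2\le\eta\|Z\|_2$ and $G\preceq\eta Z$.
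\end{proposition}

\begin{proof}
By (\ref{eq:QR}) and (\ref{eq:mult}), $\|G\|_2\le\epsilon\|Z\|_2+\gamma\|\wt Q\|_F\|Z\|_F$. Here $\|\wt Q\|_F\le\sqrt n+\epsilon$ and $\|Z\|_F\le\sqrt n\,\|Z\|_2$. The same argument applies to each column separately.
\end{proof}

\begin{remark}
An implementation may apply the stored reflectors to $Z$ instead of multiplying by $\wt Q^*$. The result is then $Q^*(Z+\delta Z)$ with $\delta Z\preceq\eta_0Z$ and $\eta_0=O(n^2)\ru$ \cite[Lemma 19.3]{Higham}. Both conclusions of Proposition \ref{PROP} hold with $\eta=\sqrt n\,\eta_0$, so what follows covers this case too.
\end{remark}

Let $\delta E,\Delta E$ and $\delta\Psi,\Delta\Psi$ be the errors (\ref{eq:trunc}) of the two factorizations. Write
\[
\Gamma=\begin{pmatrix}\Gamma_1\\\Gamma_2\end{pmatrix}=\delta\Psi+\Delta\Psi,
\]
where $\Gamma_2$ has $r$ rows. The error model in the proof of \cite[Theorem 1]{DS-quartic} lets $\epsilon$ cover the second truncation as well, that is, it takes
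\begin{equation}\label{eq:H}
\Gamma\preceq\epsilon\Psi .
\end{equation}
We use (\ref{eq:H}) only in the one clause below that mentions it.

\begin{theorem}\label{THM}
Let $\wt{\mathcal R}$ be computed as in \S\ref{S:alg}, with $r<n$, and assume that $\mu=\epsilon+\eta(1+\epsilon)<1$. There is a polynomial $\wh P(\lambda)=\lambda^4A+\lambda^3B+\lambda^2\wh C+\lambda\wh D+\wh E$ whose linearization $\wh L$ of the form (\ref{eq:L}) satisfies
\begin{equation}\label{eq:main}
\mathcal P\,\wh L(\lambda)\,\mathcal Q=
\begin{pmatrix}\wt{\mathcal R}(\lambda)-\lambda\mathcal F&*\\0&\lambda I_{n-r}\end{pmatrix},
\qquad
\mathcal F=\begin{pmatrix}0&0&0&0\\0&F_0&0&0\\0&0&0&0\\F_1&F_2&0&F_4\end{pmatrix},
\end{equation}
with $\mathcal F$ partitioned as in (\ref{eq:R}), and with the following bounds.

\smallskip\noindent
(i) Backward errors. The coefficients are
\[
\wh C=C+\Delta C,\qquad
\wh D=D+\Delta D+U_2\Gamma_1,\qquad
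\wh E=E+\delta E+\Delta E+U_1\Gamma_2,
\]
where $\Delta C\preceq\eta C$, $\Delta D\preceq\eta D$ and $\delta E\preceq\epsilon E$. Under the drop-off rule, $\Delta E$ obeys (\ref{eq:drop}) with $M=E$ and $k=r$. Further,
\[
\Gamma-\Delta\Psi\preceq\epsilon K,\qquad\text{where}\quad
K=\begin{pmatrix}D+\Delta D\\E+\delta E+\Delta E\end{pmatrix},
\]
and if (\ref{eq:H}) holds, then $\Gamma\preceq\epsilon K$.

\smallskip\noindent
(ii) Forward errors. We have
\[
\|F_0\|_2\le\epsilon,\qquad \|F_4\|_2\le\epsilon,\qquad
F_1\preceq\frac{\eta}{1-\eta}\,N_1,\qquad
\|F_2\|_2\le\frac{\mu}{1-\mu}\,\|N_2\|_2 .
\]
\end{theorem}

\begin{proof}
For any $\wh C,\wh D,\wh E$, multiplying (\ref{eq:L}) by the matrices (\ref{eq:PQ}) gives
\[
\mathcal P\wh L\mathcal Q=
\left(\begin{array}{cccc|c}
B+\lambda A&0&-I_n&0&0\\
U_1^*\wh D+\lambda U_1^*\wh C&\lambda U_1^*&0&-I_r&0\\
0&-I_n&\lambda I_n&0&0\\
\Omega_1U_2^*\wh D+\Omega_2U_1^*\wh E+\lambda\Omega_1U_2^*\wh C&\lambda\Omega_1U_2^*&0&\lambda\Omega_2&-\Omega_1\\ \hline
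U_2^*\wh E&0&0&0&\lambda I_{n-r}
\end{array}\right).
\]
Compare this with (\ref{eq:R}). The identity (\ref{eq:main}) holds, with
\[
F_0=\wt U_1^*-U_1^*,\quad
F_1=N_1-\Omega_1Y_2,\quad
F_2=N_2-\Omega_1U_2^*,\quad
F_4=\wt\Omega_2-\Omega_2,
\]
as soon as $U^*\wh C=Y$ and
\begin{equation}\label{eq:W}
W\begin{pmatrix}\wh D\\\wh E\end{pmatrix}=\begin{pmatrix}X_1\\T\\0\end{pmatrix},
\qquad W=(I_r\oplus V^*\oplus I_{n-r})(U^*\oplus U^*).
\end{equation}
Both $U$ and $W$ are unitary, so we define $\wh C,\wh D,\wh E$ as the solutions of these equations.

(i) By (\ref{eq:trunc}), $VT=\Psi+\Gamma$ and $U_1S=E+\delta E+\Delta E$. Applying $W^*$ to (\ref{eq:W}) therefore yields
\[
\wh D=U\begin{pmatrix}X_1\\X_2+\Gamma_1\end{pmatrix}=UX+U_2\Gamma_1,\qquad
\wh E=U\begin{pmatrix}S+\Gamma_2\\0\end{pmatrix}=U_1S+U_1\Gamma_2 .
\]
These are the stated formulas, with $\Delta C=U(Y-U^*C)$ and $\Delta D=U(X-U^*D)$, and Proposition \ref{PROP} bounds $\Delta C$ and $\Delta D$. The bounds on $\delta E$ and $\Delta E$ are (\ref{eq:QR}) and (\ref{eq:drop}). The matrix $\Psi$ consists of rows of $\binom{X}{S}$, which has the same column norms as $\binom{UX}{U_1S}=K$. Hence $\Psi\preceq K$, and the two claims on $\Gamma$ follow from $\delta\Psi\preceq\epsilon\Psi$ and from (\ref{eq:H}), respectively.

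(ii) The blocks $F_0$ and $F_4$ are submatrices of $(\wt U-U)^*$ and $(\wt V-V)^*$, so their norms are at most $\epsilon$. Since $\Omega_1$ and $U_2$ have orthonormal columns, $\|\Omega_1U_2^*\|_2=1$, and Proposition \ref{PROP} gives
\begin{align*}
F_1&\preceq\eta\,\Omega_1Y_2=\eta\,(N_1-F_1),\\
\|F_2\|_2&\le\|N_2-\Omega_1\wt U_2^*\|_2+\|\wt U_2-U_2\|_2
\le\eta(1+\epsilon)+\epsilon=\mu\,\|N_2-F_2\|_2 .
\end{align*}
Finally, $\eta\le\mu<1$, and for $0\le\alpha<1$ the inequality $\|f\|\le\alpha\|x-f\|$ implies $\|f\|\le\frac{\alpha}{1-\alpha}\|x\|$.
\end{proof}

\begin{remark}
Under (\ref{eq:H}), Theorem \ref{THM} is \cite[Theorem 1]{DS-quartic}. The factors in the bounds on $F_1$ and $F_2$, left unspecified there, are $O(n^{5/2})\ru$ for the constants of \S\ref{SS:QR} once $\mu\le1/2$. The last $n-r_2$ rows of $T$ vanish, so (\ref{eq:main}) also shows that $\lambda^{(n-r)+(n-r_2)}$ divides $\det\wh L(\lambda)=\pm\det\wh P(\lambda)$. Thus a regular $\wh P$ has all the zero eigenvalues detected in the two steps.
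\end{remark}

\begin{remark}
The one-step result \cite[Proposition 1]{DS-quartic} is obtained from the same proof by making Step 2 trivial: take $\wt V=V=I_n$ and $T=\Psi$. Then $\Gamma$, $F_1$ and $F_4$ vanish. Once the row permutation is undone, $F_0$ and $F_2$ form the single forward error $(\wt U-U)^*$.
\end{remark}

The bound $\Gamma\preceq\epsilon K$ does need a condition on the second truncation, and the drop-off rule alone is not enough.

\begin{example}
Let $n=2$, $E=\operatorname{diag}(1,0)$ and $D=\operatorname{diag}(0,\theta)$, where $0<\theta\le\tau<1$. Even without rounding errors we obtain, up to signs,
\[
r=1,\qquad X_1=0,\qquad
\Psi=\begin{pmatrix}0&\theta\\1&0\end{pmatrix},\qquad
T=\begin{pmatrix}1&0\\0&0\end{pmatrix},
\]
because the drop-off rule discards $\theta$. Setting $\lambda=0$ in (\ref{eq:main}) shows that (\ref{eq:W}) is necessary. Hence $\wh D(:,2)=0$, whatever the unitary matrices $U$ and $V$ are. On the other hand, $\Delta E=0$, so $\Gamma\preceq\epsilon K$ and the other bounds in (i) would give $\|\wh D(:,2)\|_2\ge(1-\mu)\theta>0$. Without (\ref{eq:H}), the term $\Delta\Psi$ in Theorem \ref{THM} therefore cannot be removed.
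\end{example}

\section{Concluding remarks}

The mixed stability of the first two steps of \texttt{kvarteig} comes down to solving the unitary system (\ref{eq:W}) and estimating one matrix product. The argument also accounts for the shape of the result. The errors in $D$ and $E$ are coupled because $W$ mixes these two matrices, which is why it pays to balance them. The forward errors lie in the blocks of $\wt{\mathcal R}$ that contain the computed unitary factors or are multiplied by $\wt V^*$ after the factorization. The subsequent column compression, the further staircase steps and the QZ iterations are outside the scope of the theorem, here as in \cite{DS-quartic}.

\end{document}
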